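# Exact Comparison of Expected Recourse Costs in Stochastic Integer Programs with Poisson Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the tests of the Integer L-shaped method can actually be carried out when there are infinitely many scenarios. Consider a two-stage program with rational data, binary first stage variables and fixed mixed integer recourse. Suppose that its second stage always has an optimal solution, and that its random coefficients are affine in independent Poisson variables. We show that its expected costs are values of Siegel E-functions and can be compared exactly, ties included. If the constraints and the distribution are fixed and the costs are deterministic integers bounded by $H$, then unequal expected costs differ by at least a constant times an inverse power of $H$, and an optimal solution can be found in time polynomial in $\log H$. With a third stage, or with a random recourse matrix, no exact algorithm exists. Geometric, uniform and exponential variables are also covered, under some restrictions.

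Key words : Stochastic integer programming, L-shaped method, E-functions, decidability.

## Résumé

On considère des programmes stochastiques à deux périodes, à données rationnelles, à variables binaires en première période et à recours fixe admettant toujours un optimum. Lorsque leurs coefficients aléatoires sont affines en des variables de Poisson indépendantes, les coûts espérés sont des valeurs de E-fonctions et peuvent être comparés exactement. À contraintes et loi fixées, et pour des coûts entiers déterministes, la résolution se fait en temps polynomial. Avec trois périodes, ou une matrice de recours aléatoire, aucun algorithme exact n'existe.

Mots-clés : Programmation stochastique en nombres entiers, méthode "L-shaped", E-fonctions, décidabilité.

## 1. Introduction

The Integer L-shaped method of Laporte and Louveaux (1993) is finite and exact provided that the expected recourse cost $Q(x)$ of a binary solution $x$ is computable. The random variables need not have finite support, and the authors illustrate the method with Poisson yields. A branch-and-cut procedure needs more than approximations of $Q(x)$, however. It fathoms nodes and updates its incumbent according to the signs of certain differences. With infinitely many scenarios these differences are typically transcendental. No number of digits shows that one of them is zero, and it is not clear how many digits are needed when it is not.

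Later work has mostly avoided this difficulty. The exact algorithms of Schultz, Stougie and van der Vlerk (1998) and of Ahmed, Tawarmalani and Sahinidis (2004) assume finite support. Louveaux and van der Vlerk (1993) give formulas for simple integer recourse. For continuous recourse, Forcier, Gaubert and Leclère (2024) replace random costs exactly by finitely many scenarios, and Buchheim (2026) studies small second stages under uniform distributions. Sampling finds an exact optimum with high probability, but the sample size depends on the unknown gap between the two best objective values (Kleywegt, Shapiro and Homem-de-Mello, 2002). The complexity results of Dyer and Stougie (2006) and of Hanasusanto, Kuhn and Wiesemann (2016) establish #P-hardness and do not address decidability. Outside stochastic programming, Aziz et al. (2000) used the Lindemann–Weierstrass theorem to compare probabilities in Markov chains exactly. That theorem concerns sums of exponentials, whereas two Poisson variables already lead to Bessel functions. We know of no exact algorithm for general mixed integer recourse with Poisson data, and of no lower bound on the gap.

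We provide both for two-stage programs with fixed recourse and a binary first stage, the gap bound being for fixed constraints and varying integer costs. The link is that expected recourse costs are values of E-functions. The theorems on such values that we use are due to Adamczewski and Rivoal (2018) and to Fischler and Rivoal (2023, 2024), and build on the work of Siegel, Shidlovskii, André and Beukers.

Section 2 states the model. Section 3 shows that the method can be executed exactly, and Section 4 bounds the precision it requires. In Section 5 we prove that neither a third stage nor a random recourse matrix can be allowed. Section 6 contains examples.

## 2. Two-Stage Programs with Infinitely Many Scenarios

Let $X\subseteq\{0,1\}^{n_1}$ be a nonempty set given by rational linear constraints. We consider

$$\min_{x\in X}\ z(x)=cx+Q(x),\qquad Q(x)=E_\xi\,Q(x,\xi), \tag{1}$$

where $\xi=(q,h,T)$ and

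$$Q(x,\xi)=\min\{qy \mid Wy=h-Tx,\ y\in\mathbb R^{n_2}_+,\ y_j \text{ integer for } j\in J\}. \tag{2}$$

The vector $c$ and the matrix $W$ are rational. Inequalities and binary restrictions are expressed with slack variables of zero cost. We make three assumptions.

Assumption 1. The vector $\xi$ is an affine function, with rational coefficients, of finitely many independent *basic variables*. Each is Poisson, geometric or exponential with a rational parameter, or uniform on $[0,1)$. Poisson and exponential variables are not both present.

Assumption 2. The minimum in (2) is attained for every $x\in X$ and every realization.

Assumption 3. At least one of the following holds: (a) the costs $q_j$, $j\notin J$, are deterministic; (b) $h$ and $T$ depend only on discrete basic variables; (c) $J$ is empty.

A basic variable may enter several coefficients, so correlated data are allowed, as are Erlang and negative binomial variables. Assumption 3 is automatic for Poisson data. In the notation of Laporte and Louveaux, it is also automatic for the classes $B\mid C\mid C$ and $B\mid B\mid C$, and it restricts only $B\mid M\mid C$.

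An exponential variable of rate $\mu$ is the sum of two independent variables. Its integer part is geometric with ratio $e^{-\mu}$, and its fractional part has density $\mu e^{-\mu u}/(1-e^{-\mu})$. We may therefore regard $\xi$ as affine in a vector $(k,u)\in\mathbb N^N\times[0,1)^M$ with independent components. We write $|k|=\sum k_i$, $k!=\prod k_i!$ and $w^k=\prod w_i^{k_i}$.

A series $f(t)=\sum b_mt^m/m!$ with rational $b_m$ is an *E-function* if it satisfies a nonzero linear differential equation with polynomial coefficients and, for some $C$, both $|b_m|$ and the common denominator of $b_0,\dots,b_m$ are at most $C^{m+1}$. We represent $f$ by such an equation, the constant $C$, and a procedure generating the $b_m$. Sums and products of E-functions are E-functions, and their representations are computable (see Stanley, 1980, for the equations). The values $f(1)$ thus form a ring $\mathcal E$, which contains $r$ and $e^r$ for every rational $r$. Let $\mathcal K$ be its field of quotients. Computing an element of $\mathcal K$ means computing representations of a numerator and a denominator.

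## 3. Exact Execution of the Integer L-Shaped Method

Call a set *definable* if it can be described by rational linear inequalities and integrality conditions, using Boolean connectives and quantifiers over the reals. A *Presburger set* is a set of integer vectors described in the same way with quantifiers over the integers. A *polyhedral set* is a Boolean combination of rational half-spaces. A *simple set* has the form

$$\{v^0+\ell_1v^1+\dots+\ell_rv^r \mid \ell\in\mathbb N^r\},$$

where the $v^i$ are nonnegative integer vectors and $v^1,\dots,v^r$ are linearly independent.

Every Presburger subset of $\mathbb N^d$ is a finite disjoint union of simple sets (Ginsburg and Spanier, 1966; Ito, 1969). Such a union can be found by trying candidates, since Presburger arithmetic is decidable.

The objective $qy$ is bilinear in $(\xi,y)$, so it is not obvious that optimality is a definable condition. Fixed recourse makes it so.

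Proposition 1. Under Assumptions 1 to 3, for each $x\in X$ one can compute a partition of $\mathbb N^N\times[0,1)^M$ into finitely many products $S\times B$, with $S$ simple and $B$ convex polyhedral, together with an optimal solution $y^*(k,u)$ of (2) that is affine with rational coefficients on each product.

Proof. We first show that the set of triples $(k,u,y)$ with $y$ optimal is definable. We use the proximity argument of Cook et al. (1986).

Let $\mathcal C$ be the finite set of primitive integer vectors of minimal support in the kernel of $W$. Every $d$ in this kernel is a sum $\sum\alpha_ig^i$ of at most $n_2$ terms, where $\alpha_i>0$, $g^i\in\mathcal C$, and each nonzero entry of $g^i$ has the sign of the corresponding entry of $d$. Let $\Gamma$ be $n_2$ times the largest entry occurring in $\mathcal C$.

*Case (a).* Suppose that $y$ and $y+d$ are feasible and $qd<0$. If $qg^i<0$ for some $i$ with $\alpha_i\ge1$, put $d'=g^i$. Otherwise put $d'=\sum(\alpha_i-\lfloor\alpha_i\rfloor)g^i$, so that $qd'\le qd$. In both cases $Wd'=0$, the subvector $d'_J$ is integer, and $y+d'$ lies coordinatewise between $y$ and $y+d$. Thus $y+d'$ is feasible, $qd'<0$ and $\|d'\|_\infty\le\Gamma$.

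To test optimality it therefore suffices to consider finitely many values of $d'_J$. For each of them, the inequality $qd'<0$ is linear in $k$, $u$ and the remaining entries of $d'$, because those entries have deterministic costs.

*Case (b).* Scale the rows so that $W$ and $h-Tx$ are always integer. Let $\Delta$ be a common multiple of the nonzero subdeterminants of $W$. Fix the integer variables of an optimal solution and choose the continuous variables basic. This gives an optimal solution for which $\Delta y$ is integer. We may thus impose this condition and rescale the continuous variables. All variables are then integer, and case (a) applies.

*Case (c).* A feasible $y$ is optimal if and only if no $g\in\mathcal C$ satisfies $qg<0$ and $g_j\ge0$ whenever $y_j=0$. These conditions are linear.

In each case, the optimal solutions minimizing $\sum y_j$ form a nonempty compact set. Let $y^*(k,u)$ be its lexicographically smallest element. The graph of $y^*$ is definable.

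We next separate integer and fractional parts, as in Weispfenning (1999) and Bouchy, Finkel and Leroux (2008). Write a vector as $v+f$, with $v$ integer and $f\in[0,1)^d$. For integer $a$ and $\beta$, the inequality $a(v+f)\le\beta$ is equivalent to $av+\lceil af\rceil\le\beta$, and $\lceil af\rceil$ takes finitely many values. An integrality condition reads $f_i=0$. Each atomic condition therefore defines a finite union of products of a Presburger set in $v$ and a polyhedral set in $f$. Such unions are effectively closed under Boolean operations and projections.

It follows that the graph of $y^*$ is a finite disjoint union of nonempty products $S'\times B'$. Here $S'$ is a simple set in the variables $(k,\lfloor y\rfloor)$, and $B'$ is a relatively open rational polyhedron in the variables $(u,y-\lfloor y\rfloor)$.

Both $S'$ and $B'$ are graphs of functions, since their product lies in a graph. The $k$-parts of the generators of $S'$ are then linearly independent, as an integer dependence would give two points of $S'$ with the same $k$. So $S'$ projects onto a simple set $S$, on which $\lfloor y^*\rfloor$ is affine. Since $B'$ is convex, it is the graph of a rational affine function on its projection $B$. ■

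The next result converts the rational generating functions of simple sets into E-functions. Its counting step is due to Lipshitz (1988).

Proposition 2. Let $G(w)=\sum_{k\in\mathbb N^N}a_kw^k$ be a rational function with rational coefficients, regular at the origin. Then $f(t)=\sum_ka_kt^{|k|}/k!$ is an E-function, and a representation of it can be computed.

Proof. We have $f(t)=\sum b_mt^m/m!$ with $b_m=\sum_{|k|=m}(m!/k!)\,a_k$. Write $G=U/V$, with integer polynomials and $V(0)\neq0$. Induction on $|k|$ in the identity $VG=U$ shows that $V(0)^{|k|+1}a_k$ is an integer and that $|a_k|\le C^{|k|+1}$, for a computable $C$. Hence $|b_m|\le C(CN)^m$, and $V(0)^{m+1}$ is a common denominator of $b_0,\dots,b_m$.

It remains to find a differential equation. Integrating over a small torus $|w_i|=\varepsilon$, we have for small $t$

$$\sum_mb_mt^m=\frac1{(2\pi \mathrm i)^N}\oint\Phi\,dw,\qquad \Phi=\frac{G(w)}{w_1\cdots w_N\,\bigl(1-t\sum_i1/w_i\bigr)}. \tag{3}$$

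Let $V_1$ be a denominator of $\Phi$. Consider the functions $t^a\partial_t^b\partial_w^\alpha\Phi$ with $a+b+|\alpha|\le s$. Their number is of order $s^{N+2}$. Each is a polynomial of degree $O(s)$ in $N+1$ variables divided by $V_1^{s+1}$, so they span a space of dimension $O(s^{N+1})$. For large $s$, linear algebra therefore yields a relation

$$\sum_\alpha L_\alpha(t,\partial_t)\,\partial_w^\alpha\Phi=0$$

in which the operators $L_\alpha$ are not all zero.

Choose $\alpha$ of least total degree with $L_\alpha\ne0$. Multiply the relation by $w^\alpha$ and integrate by parts over the torus. For every other index $\alpha'$ present, $\partial_w^{\alpha'}w^\alpha=0$. Hence $L_\alpha$ annihilates (3). This gives a linear recurrence with polynomial coefficients for $b_m$, thus one for $b_m/m!$, and thus a differential equation for $f$. ■

Proposition 3. Under Assumptions 1 to 3, $Q(x)$ and the entries of $E\,y^*$ belong to $\mathcal K$ and can be computed. They belong to $\mathcal E$ if no basic variable is exponential.

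Proof. On each product of Proposition 1, $y^*$ and $qy^*$ are rational polynomials in $(k,u)$. By independence, it suffices to treat $E[k^\alpha\mathbf 1_S(k)]$ and $E[u^\beta\mathbf 1_B(u)]$.

Up to a normalizing factor in $\mathcal K$, the second quantity is the integral over $B$ of a monomial times $e^{-\mu u}$, for a rational vector $\mu$. Triangulate the closure of $B$, map each full-dimensional simplex onto the standard one, and integrate one variable at a time. The result is a rational combination of numbers $e^r$ with $r$ rational. Without exponential variables, the expectation is rational.

For the first quantity, consider $\sum_{k\in S}k^\alpha w^k$. It is obtained from

$$\frac{w^{v^0}}{(1-w^{v^1})\cdots(1-w^{v^r})}$$

by applying the operators $w_i\partial/\partial w_i$, and it converges absolutely when all $|w_i|<1$. For each geometric variable of ratio $\rho_i$, set $w_i=\rho_i$ and multiply by $1-\rho_i$. If there is no Poisson variable, this is the required expectation, and it has the stated form.

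Otherwise all $\rho_i$ are rational, by Assumption 1. What remains is a rational function of the Poisson indices, with rational coefficients and regular at the origin. Replace each $w_i$ by $\lambda_iw_i$, where $\lambda_i$ is the Poisson mean, and call the result $G$. The expectation equals $e^{-\sum\lambda_i}f(1)$, with $f$ as in Proposition 2. ■

Adamczewski and Rivoal (2018, Theorem 2) give an algorithm whose input is an E-function, specified by a differential equation and sufficiently many Taylor coefficients. It decides whether the function is a polynomial. If it is not, the algorithm lists the finitely many algebraic points at which the function takes an algebraic value, together with those values. This leads to our first main result.

Proposition 4. Under Assumptions 1 to 3, the sign of $z(x)-z(x')$ is decidable for all $x,x'\in X$. Moreover, the Integer L-shaped method can be executed without rounding on a Turing machine, and it returns an optimal solution of (1).

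Proof. Given an E-function $f$, apply the above algorithm to $f$ and to $e^tf$. If both are polynomials, then $f=0$. Otherwise one of the lists shows whether $f(1)=0$. If $f(1)\ne0$, its sign is found from partial sums, using $|b_m|\le C^{m+1}$ to bound the remainder. Thus arithmetic and comparisons in $\mathcal K$ are effective, and the first claim follows from Proposition 3.

The method also needs a lower bound $L$ on $Q$. The continuous relaxation of (2) is bounded, since an improving ray could be taken integer, contrary to Assumption 2. It therefore has an optimal basic solution. By Cramer's rule, $Q(x,\xi)\ge-C(1+\sigma)^2$, where $\sigma$ is the sum of the basic variables and $C$ is a computable integer. Taking expectations gives a rational $L$.

The optimality cut at a binary point $x^r$ is

$$\theta\ge Q(x^r)-(Q(x^r)-L)\Bigl(\sum_{i:\,x^r_i=0}x_i+\sum_{i:\,x^r_i=1}(1-x_i)\Bigr).$$

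Its coefficients lie in $\mathcal K$. Each current problem can therefore be solved by the simplex method over $\mathcal K$, with Bland's rule. Every integrality or fathoming test is a comparison in $\mathcal K$. Finiteness and optimality follow from Propositions 1 and 2 of Laporte and Louveaux (1993). ■

## 4. Implementation

Proposition 4 gives no bound on the running time, and one would not expect to use symbolic arithmetic in practice. We now show that a moderate numerical precision is enough when only the costs vary.

Fix $X$, $W$, $J$ and the distribution of $(h,T)$, subject to Assumption 1. Let $c$ and $q$ be deterministic integer vectors, with entries at most $H\ge2$ in absolute value, for which Assumption 2 holds. All constants in this section depend on the fixed data only.

We use the following result of Fischler and Rivoal (2024, Theorem 1 and the remark following it). For any finite list of elements of $\mathcal E$, there exist $\gamma,\kappa>0$ such that every nonzero integer combination with coefficients bounded by $H$ has absolute value at least $\gamma H^{-\kappa}$.

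Proposition 5. Suppose that Assumption 3(b) or 3(c) holds, or that only integer variables have nonzero second stage costs. There exist $\gamma,\kappa>0$ such that, for all such $c,q$ and all $x,x'\in X$,

$$z(x)=z(x')\qquad\text{or}\qquad|z(x)-z(x')|\ge\gamma H^{-\kappa}. \tag{4}$$

Proof. Under each hypothesis, the optimality condition in the proof of Proposition 1 involves $q$ only through the signs of finitely many fixed linear forms. The function $y^*$ therefore depends only on $x$ and on this sign pattern. So does its mean $\bar y(x)=E\,y^*$, which by Proposition 3 belongs to a fixed finite subset of $\mathcal K^{n_2}$. Now

$$z(x)-z(x')=c(x-x')+q\bar y(x)-q\bar y(x').$$

Multiply this by a fixed common denominator in $\mathcal E$. The result is an integer combination of a fixed list of elements of $\mathcal E$, with coefficients $O(H)$, and the quoted bound applies. ■

Corollary 6. Under the hypotheses of Proposition 5:

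(i) all optimal solutions of (1) are identified by $O(\log H)$ digits of the values $z(x)$, and can be found in time polynomial in $\log H$;

(ii) if all basic variables are discrete, there is a $K=O(\log H)$ such that every optimal solution of the program conditioned on $k_1,\dots,k_N\le K$ is optimal for (1);

(iii) with probability at least $1-\alpha$, every optimal solution of a sample average approximation of size $O(H^{2\kappa+2}/\alpha)$ is optimal for (1).

Proof. Put $\delta=\gamma H^{-\kappa}$. If all values $z(x)$ are known within $\delta/5$, then $x$ is optimal exactly when its approximate value is within $\delta/2$ of the smallest one.

For (i), the sign pattern of $q$ selects the vectors $\bar y(x)$ from a fixed table. Their entries are quotients of values of fixed E-functions. Each such value is obtained to $s$ digits from $O(s)$ Taylor coefficients, which a fixed recurrence generates in polynomial time.

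For the other parts, note that $|Q(x,\xi)|\le CH(1+|k|)$, because there are finitely many functions $y^*$ and each is piecewise affine. The tails of $k$ decrease at least exponentially. Conditioning thus changes $Q(x)$ by $O(He^{-\tau K})$ for some $\tau>0$, which proves (ii). The variance of $Q(x,\xi)$ is $O(H^2)$, so (iii) follows from Chebyshev's inequality and a union bound over $X$. ■

The program in (ii) has $O((\log H)^N)$ scenarios. Their probabilities are rational, since the factors $e^{-\lambda_i}$ cancel. It can therefore be solved by any exact method for finite support.

We have not estimated $\gamma$ or $\kappa$ in general. When the second stage costs are governed by a single penalty, the exponent can be determined. Here we use the theorem of Fischler and Rivoal (2023) that every irrational element of $\mathcal E$ has irrationality exponent 2.

Corollary 7. Suppose that no basic variable is exponential and that $q=pq^0$, where $q^0$ is fixed and $1\le p\le H$ is an integer. Then, for every $\varepsilon>0$, (4) holds with $\kappa=1+\varepsilon$ and some $\gamma>0$. No exponent $\kappa<1$ is valid if some difference $Q(x)-Q(x')$ is irrational at $p=1$.

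Proof. Assumption 3(a) holds. We have $z(x)-z(x')=a+p\omega$, where $a=c(x-x')$ is an integer and $\omega\in\mathcal E$ is the difference of expected recourse costs at $p=1$. If $\omega$ is rational, the nonzero values of $a+p\omega$ are bounded away from zero. Otherwise the quoted theorem gives $|a+p\omega|\ge\gamma p^{-1-\varepsilon}$.

For irrational $\omega$, Dirichlet's theorem gives infinitely many $p$ with $0<|a+p\omega|<1/p$ for some integer $a=O(p)$. This $a$ is realized by a vector $c$ with a single nonzero entry. ■

## 5. Three Stages and Random Recourse

Corollary 6 shows that a fixed two-stage system is solved in polynomial time as its costs vary. We now show that the same problem can become unsolvable just outside our model. As in Jeroslow's (1973) result on quadratic integer programs, the obstacle is Hilbert's tenth problem.

Proposition 8. There is a fixed system of constraints of each of the following kinds for which no algorithm, given integer costs, always returns an optimal first stage decision:

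(i) three stages, with deterministic matrices, and with right-hand sides depending on nine Poisson variables in each of the last two stages;

(ii) two stages, with a recourse matrix that is affine in nine Poisson variables.

In both cases the Poisson variables are independent with mean 1, there is a single binary first stage variable, and the later stages are continuous and always feasible.

Proof. Let $A_0,A_1\subseteq\mathbb N$ be disjoint recursively enumerable sets that no recursive set separates. By Matiyasevich's nine unknowns theorem (Jones, 1982), there are integer polynomials $D_0,D_1$ such that $a\in A_j$ if and only if $D_j(a,k)=0$ for some $k\in\mathbb N^9$.

Fix $a$, let $D$ be either polynomial, and put $P(k)=D(a,k)^2-1$. On $\mathbb N^9$, $P$ equals $-1$ at the zeros of $D$ and is nonnegative elsewhere. We construct a block with a capacity $s\in\{0,1\}$, whose optimal expected cost is a constant minus $s\sigma$. Here $\sigma\ge0$, and $\sigma>0$ exactly when $D(a,\cdot)$ has a zero. Only the costs of the block will depend on $a$.

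(i) Let $\eta$ and $\zeta$ be the Poisson vectors of the second and third stages. Let $\pi$ and $F$ be their probability function and distribution function on $\mathbb Z^9$. Write $(k)_\alpha$ for the product of the falling factorials $k_i(k_i-1)\cdots(k_i-\alpha_i+1)$. For $k\in\mathbb N^9$,

$$(k)_\alpha\,\pi(k)=\pi(k-\alpha)=\sum_{e\in\{0,1\}^9}(-1)^{|e|}F(k-\alpha-e).$$

Expanding $P$ in falling factorials, we compute integers $b_\beta$ such that

$$P(k)\,\pi(k)=\sum_\beta b_\beta F(k-\beta). \tag{5}$$

The index $\beta$ ranges over a finite subset of $\mathbb N^9$ that does not depend on $a$.

The second stage of the block has nonnegative variables $v,r,r'$ with $v=\eta$, $r+r'=1$ and $r\le s$. The third stage has nonnegative variables $y_\beta,y'_\beta$ with

$$y_\beta+r+v_i\ge\zeta_i+\beta_i,\qquad y'_\beta+r'+v_i\ge\zeta_i+\beta_i\qquad(i=1,\dots,9).$$

The cost is $\sum_\beta\bigl[b_\beta^+(r+y_\beta)+b_\beta^-(r'+y'_\beta)\bigr]$, where $b^+_\beta$ and $b^-_\beta$ are the positive and negative parts of $b_\beta$.

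Put $Z_\beta=\max_i(\zeta_i+\beta_i-\eta_i)$. This is an integer and $0\le r\le1$, so the least feasible $y_\beta$ is $Z_\beta^+-r\,\mathbf 1[Z_\beta\ge1]$. Consequently

$$E[r+y_\beta\mid\eta]=E[Z_\beta^+\mid\eta]+rF(\eta-\beta),$$

and similarly for $r'$. By (5), the conditional expected cost is $C(\eta)+rP(\eta)\pi(\eta)$, where $C(\eta)$ is bounded and does not depend on $r$ or $s$. Minimizing over $0\le r\le s$ and taking expectations gives the required form, with $\sigma=\sum_{D(a,k)=0}\pi(k)^2$.

(ii) Use a variable $y_\alpha\ge0$ for each monomial up to the degree of $P$. Impose $y_0\le s$ and $y_\alpha=k_iy_{\alpha-e_i}$, where $i$ is the first index with $\alpha_i>0$ and $e_i$ is a unit vector. Give $y_\alpha$ the corresponding coefficient of $P$ as its cost. The total cost is $P(k)y_0$, so the required form holds with $\sigma=\sum_{D(a,k)=0}\pi(k)$.

In either case, take a block for $D_1$ with $s=x$ and a block for $D_0$ with $s=1-x$. The unique optimal decision is $x=1$ if $a\in A_1$, and $x=0$ if $a\in A_0$. An algorithm would therefore separate the two sets. ■

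Three situations are covered by neither Proposition 4 nor Proposition 8, and we leave them open. The first is that of normal variables. The second combines Poisson and exponential variables: if $k$ is Poisson and $\xi$ is exponential, both with mean 1, then $E(\xi-k)^+=\exp(e^{-1}-1)$. The third is the failure of Assumption 3: for independent uniform $q$ and $h$, the program

$$\min\{qy_1+y_2/2\mid y_1+y_2\ge h,\ y_1\ge0,\ y_2\in\{0,1\}\}$$

has expected value $5/16-(\log2)/8$. We have no reason to expect either number to lie in $\mathcal K$.

## 6. Example

The production model of Laporte and Louveaux has Poisson yields in $T$, and their numerical instance uses a common penalty for all outputs. Corollary 7 therefore applies to it. Its expected costs are rational combinations of exponentials. This ceases to be the case in general once demand is random as well.

Let the demand $k_1$ and the output $k_2$ be independent Poisson variables with rational mean $t$, and put $d=k_1-k_2$. Any shortage is bought at a unit price of 2. A contract, represented by $x=1$, costs 1, supplies two units and lowers the price to 1. The program is

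$$\min_{x\in\{0,1\}}\ x+E\min\{2y_1+y_2\mid y_1\ge d(1-x),\ y_2\ge(d-2)x,\ y\ge0\text{ and integer}\}.$$

Let

$$\omega=P(d=0)+P(d=1)=e^{-2t}\bigl(I_0(2t)+I_1(2t)\bigr),$$

where $I_0$ and $I_1$ are modified Bessel functions. The Poisson identity $E[k_i\varphi(k_i)]=tE[\varphi(k_i+1)]$ gives

$$E\,d^+=tP(d\ge0)-tP(d\ge2)=t\omega.$$

By the symmetry of $d$,

$$E\,d^+-E(d-2)^+=P(d\ge1)+P(d\ge2)=1-\omega.$$

Hence $z(0)=2t\omega$ and $z(1)=(1+t)\omega$, so that

$$z(1)-z(0)=(1-t)\,e^{-2t}\bigl(I_0(2t)+I_1(2t)\bigr).$$

At $t=1$, both decisions cost $1.047555\ldots$, although their costs differ in every scenario. Refining the numerical values would never settle this comparison, whereas the test of Proposition 4 does. The factor $1-t$ is typical: an E-function that vanishes at 1 is the product of $1-t$ and another E-function (Beukers, 2006, Proposition 4.1).

For contrast, build a single three-stage block as in Proposition 8(i), with two Poisson variables per stage, with $s=x$, and with

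$$D(k)=k_1^2-61(k_2+1)^2-1.$$

The smallest solution of this Pell equation has $k_1=1766319049$. The decision $x=1$ is thus strictly better than $x=0$. Its advantage is at most $(1/1766319049!)^2$, which is less than $10^{-3\cdot10^{10}}$.
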